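# Clustering to minimize the sum of radii under mergeable constraints: a (4/3 + ε)-approximation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider partitioning a finite metric space into at most $k$ clusters of minimum total radius, when every cluster must pass a given polynomial-time test. The test is only assumed to be *mergeable*: the union of two disjoint sets that pass it also passes. Any input point may serve as the center of a cluster. For every fixed $\varepsilon>0$, we give a randomized polynomial-time $(4/3+\varepsilon)$-approximation, and we show that any factor below $4/3$ is NP-hard to achieve. For the sum of diameters we obtain $2+\varepsilon$, which is also tight up to $\varepsilon$. If a feasible assignment of points to any fixed number of given balls can be found in polynomial time, the factor for radii improves to $1+\varepsilon$, even with outliers. This yields a randomized approximation scheme for fair sum-of-radii clustering with arbitrarily many disjoint groups.

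## 1. Introduction

The sum of radii and the sum of diameters are standard measures of the quality of a clustering. Doddi et al. [9] showed that the second is NP-hard to approximate within $2-\varepsilon$. Charikar and Panigrahy [8] gave the first constant factor for both with at most $k$ clusters. Their factor for radii is $3.504+\varepsilon$, and it was later lowered to $3.389$ [12] and to $3+\varepsilon$ [6]. Gibson et al. [14] found a quasi-polynomial approximation scheme. Grandoni, Gupta and Yadav found a parameterized scheme [15] and then a polynomial one [16]. Most recently, Feng et al. [11] gave a deterministic scheme that allows outliers and runs in time $n^{O(\log(1/\varepsilon))}$. They also gave a matching conditional lower bound and a 2-approximation for diameters.

These results settle the approximability of the problem when every set of points is an acceptable cluster. Often a cluster must also be large enough, or contain several groups in the right proportions. Such requirements survive the merging of two clusters, and are called *mergeable* [1]. For mergeable constraints in general metrics, the guarantees in the literature take time exponential in $k$. They include the factors $6+\varepsilon$ [7], $4+\varepsilon$ [3] and $8/3+\varepsilon$ [13]. Gadekar [13] also obtains $2+\varepsilon$ given a subroutine that assigns points to balls. Parameterized schemes are known in Euclidean and doubling spaces [10,4]. In polynomial time, Bagheri Nezhad et al. [2] obtain a constant factor for the particular constraint of pairwise balance between groups.

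We extend the theorem of [8], with a smaller factor, to every mergeable constraint that can be tested in polynomial time one cluster at a time. For fixed $\varepsilon$ and arbitrary $k$, we obtain the following in randomized polynomial time (Theorem 4.1).

- We approximate the sum of radii within $4/3+\varepsilon$ and the sum of diameters within $2+\varepsilon$. Improving either constant is NP-hard, by Theorem 5.1 and [9].
- We approximate the sum of radii within $1+\varepsilon$, with outliers allowed, provided that assignment to any *fixed* number of balls takes polynomial time. This covers proportional fairness and pairwise balance with any number of disjoint groups.

The second result includes the unconstrained problem. In that special case it is slower than [11] and gives nothing new; the gain lies in the class of constraints handled.

Under a general constraint, the only sets known to be acceptable are unions of optimal clusters, so one misplaced point can ruin a solution. In Section 2 we show that the clusters of any partition can be grouped into *blocks* with two properties. Each block is described exactly by a constant number of points and radii. Each block can also be served by a constant number of balls, at a total loss of a factor $1+O(\varepsilon)$. This is the main new step. Section 3 generates polynomially many sets from which the blocks can be put together. It adapts the recursive partitioning of [14,11] from balls to arbitrary sets. Section 4 gives the algorithm and Section 5 the lower bound.

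### 1.1. Preliminaries

Let $(X,d)$ be a metric space on $n$ points, with distinct points at positive distance. Write $N_\rho(S)=\{x\in X: d(x,S)\le\rho\}$ and $B(x,\rho)=N_\rho(\{x\})$. The *radius* of a set $C$ is
$$r_C=\min_{x\in X}\max_{y\in C}d(x,y).$$
Thus $r_C\le\operatorname{diam}C\le 2r_C$. As in [13,16], the center need not belong to $C$. Without constraints this gives the same optimum as the definition in [8], since each center can be moved into its own cluster. For a family $\mathcal G$ of sets, let $\operatorname{cost}(\mathcal G)=\sum_{C\in\mathcal G}r_C$.

**Definition 1.1** (mergeable constraint). A mergeable constraint is a family of nonempty subsets of $X$, called *admissible*, that contains the union of any two disjoint members. It is given by a polynomial-time membership test.

**Definition 1.2** (constrained sum-radii and sum-diameters). Partition $X$ into at most $k$ admissible clusters, minimizing the sum of their radii or of their diameters. In the version with $z$ *outliers*, up to $z$ points may be left out. We assume that a feasible solution exists.

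**Definition 1.3** (assignment problem). We are given $Y\subseteq X$, balls $B_1,\dots,B_j$ and an integer $z$. Find disjoint admissible sets $C_i\subseteq B_i\cap Y$ that leave out at most $z$ points of $Y$, or report that none exist.

A set $S$ *splits* a set $D$ if it meets $D$ but does not contain it.

**Lemma 1.1.** *The values $\rho$ for which $N_\rho(S)$ splits $D$ form an interval with left end $d(S,D)$ and length at most $\operatorname{diam}D$. Hence, if $\rho$ is uniform in a set of measure $\mu$, then $N_\rho(S)$ splits at most $m/\mu$ members, in expectation, of a family of total diameter $m$.*

**Proof.** The interval is $[\min_{x\in D}d(x,S),\max_{x\in D}d(x,S))$. The bound on its length is the triangle inequality. □

## 2. Grouping clusters into blocks

This section proves an existence statement, and its procedure is used only in the analysis. Fix $0<\varepsilon\le1/100$. Here "constant" and $O_\varepsilon(1)$ mean bounded in terms of $\varepsilon$ alone. We need three notions.

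- A set is *$L$-simple* if it ends a sequence of at most $L$ sets, each of which is a singleton or has the form $N_\rho(S)$, $S\cup S'$, $S\cap S'$ or $S\setminus S'$ for earlier sets $S,S'$. For a given $S$, the set $N_\rho(S)$ takes at most $n$ values. So for fixed $L$ the $L$-simple sets can be listed in polynomial time.
- A partition $\mathcal Y$ of $X$ is *$A$-sparse* if, for every $s>0$ and every set $Q$ of diameter at most $s$,
$$\sum_{Y\in\mathcal Y:\ Y\cap Q\ne\emptyset}\min(\operatorname{diam}Y,s)\le As.$$
- A *cover* of a family of clusters is a collection of balls such that each cluster lies entirely in one of the balls.

Let $\mathcal C$ be a partition of $X$. We want to group its clusters into simple blocks that form a sparse partition and have small, cheap covers. It suffices to do this for a coarsening of $\mathcal C$ of minimum cost. We may therefore assume that no merging lowers the cost of $\mathcal C$, which gives
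$$\operatorname{cost}(\{C\in\mathcal C: C\subseteq B(x,\rho)\})\le\rho\qquad\text{for all }x\text{ and }\rho. \tag{1}$$

We grow a set until its boundary can be routed between the clusters. Ordinary ball growing loses a factor of 2, because clusters of total radius $v$ can obstruct a range of radii of length $2v$. We instead grow only at the place where the obstruction occurs. The resulting set resembles a tree, and a tree can be covered from its middle at half its length.

To make this precise, define a *growth sequence with tolerance $\tau$* to be a sequence $\emptyset\ne S^0\subseteq\dots\subseteq S^h$ with steps of three kinds.

- A *ball step* of weight $v$ adds a ball of radius $v$ that meets the current set.
- A *local step* of weight $v\le\tau$ adds a set of diameter at most $\tau$, all of whose points are within $2v$ of the current set.
- A *global step* of length $v$ adds only points within $v$ of the current set. Its weight is zero. The lengths of all global steps sum to at most $\tau$.

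Let $\lambda(\theta)=\theta^3\,2^{-\lceil 2/\theta^3\rceil}$, which increases with $\theta$. The next lemma is proved in Section 2.2.

**Lemma 2.1.** *Let $0<\theta\le1/24$ and $M>0$. Consider a growth sequence with total weight $w\le M$ and tolerance $\lambda(\theta)M$, where $S^0$ lies in the union of some given seed balls. Increase each seed radius by $2\theta M$. Then we can add at most $2/\lambda(\theta)$ balls, of total radius at most $w+10\theta M$, so that each of the following lies in a single ball of the resulting collection:*

- *every ball added in a ball step;*
- *every ball $B(x,2\lambda(\theta)M)$ with $x\in S^h$.*

Set
$$q_0=1+2/\lambda(\varepsilon),\qquad\theta_0=\varepsilon^2/q_0,\qquad\lambda=\lambda(\theta_0).$$
Call a family $\mathcal G\subseteq\mathcal C$ of cost $R>0$ *tight* if its union has diameter at most $5R$ and it has a cover by at most $q_0$ balls of total radius at most $(1+40\varepsilon)R$. A single cluster of positive radius forms a tight family.

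In the following procedure, a cluster of $\mathcal U$ is *touched* if it meets the current set $S$. It is *tiny* if its radius is at most $\varepsilon\eta$.

**Procedure GROW-CORES**

Start with $\mathcal U=\mathcal C$. While $\mathcal U$ contains a cluster of positive radius, perform the following round.

1. Choose a tight family $\mathcal G\subseteq\mathcal U$ of maximum cost $R$. Take a cover witnessing tightness in which every ball contains a member of $\mathcal G$, and let $S$ be the union of its balls. Choose $c\in\bigcup\mathcal G$, and set $M=2R/\varepsilon$, $\kappa=\lambda R$ and $H=B(c,3M)$.
2. Choose $\eta$ among the values $\varepsilon^{j}\lambda^2R/6$, $1\le j\le\lceil18/\varepsilon^2\rceil$, so that
$$\sum_{C\in\mathcal U:\ C\subseteq H,\ r_C>\varepsilon\eta}\min(r_C,\eta)\le\varepsilon R. \tag{2}$$
3. Set $w=0$. While $w<R/\varepsilon$ and one of these rules applies, apply it.
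   - (a) Suppose a touched cluster $C\notin\mathcal G$ is neither tiny nor already absorbed. *Absorb* it: add to $S$ a ball of radius $r_C$ containing $C$, and increase $w$ by $r_C$.
   - (b) Suppose that for some $x$, the untouched clusters meeting $B(x,4\kappa)\cap N_\eta(S)$ cost at least $(1-4\varepsilon)\eta/2$. Add this intersection to $S$, and increase $w$ by $\eta/2$.
   - (c) Suppose the untouched clusters meeting $N_\eta(S)$ cost at least $\kappa$. Replace $S$ by $N_\eta(S)$.
4. Call $S$ the *core* of the round. Remove the family $\mathcal T$ of touched clusters from $\mathcal U$.

Since $\mathcal G\subseteq\mathcal T$, every round removes a cluster.

### 2.1. Analysis

Consider one round. Every cluster of $\mathcal U$ has radius at most $R$, by the choice of $\mathcal G$. Each initial ball has radius at most $2R$, so initially $S\subseteq B(c,9R)$. Let $\mathcal G'$ consist of the clusters outside $\mathcal G$ that, at the end of step 3, have been absorbed or are tiny and touched.

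**Lemma 2.2.** *A value $\eta$ satisfying (2) exists. Step 3 produces a growth sequence with $O_\varepsilon(1)$ steps, tolerance $\lambda M$ and weight $w\le M$, whose global steps have total length at most $\lambda R$. Throughout, $H$ contains $N_\eta(S)$ and every cluster of $\mathcal U$ that meets $N_\eta(S)$. At the end,*
$$(1-4\varepsilon)w\le\operatorname{cost}(\mathcal G')+\varepsilon R. \tag{3}$$

**Proof.** Sum the left side of (2) over all candidates for $\eta$. A cluster $C$ contributes only when $\eta<r_C/\varepsilon$, so its total contribution is at most $r_C+r_C/(1-\varepsilon)\le3r_C$. By (1), the sum is at most $9M=18R/\varepsilon$. Hence some candidate satisfies (2).

Rules (a), (b) and (c) are ball, local and global steps respectively. For (b), note that $8\kappa\le\lambda M$ and $\eta\le\lambda M$. Each step has weight at most $R$, so $w\le M$ at all times.

Suppose the global steps so far have total length at most $\lambda R$. Then
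$$S\subseteq B(c,\,9R+2w+\lambda R). \tag{4}$$
So $N_\eta(S)$ and the clusters of $\mathcal U$ meeting it lie in $B(c,2M+13R)\subseteq H$. Each global step, including a possible next one, newly touches clusters inside $H$ of cost at least $\kappa$. By (1) there are at most $3M/\kappa$ such steps, of total length at most $3M\eta/\kappa\le\lambda R$. By induction, these statements hold throughout.

Every other step has weight at least $\varepsilon\eta$. Since $M/\kappa$ and $M/\eta$ are $O_\varepsilon(1)$, so is the number of steps.

The weight of the ball steps equals the cost of the absorbed clusters. For a local step, the sum of $\min(r_C,\eta)$ over the newly touched clusters is at least $1-4\varepsilon$ times its weight. A cluster is newly touched at most once. If it is tiny it belongs to $\mathcal G'$, and otherwise it is counted in (2). This proves (3). □

**Lemma 2.3.** *When step 3 ends, none of the three rules applies.*

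**Proof.** Otherwise $w\ge R/\varepsilon$, and (3) gives $\operatorname{cost}(\mathcal G')\ge(1-5\varepsilon)w>R$. We show that $\mathcal G'$ is tight, contradicting the choice of $\mathcal G$.

By (4), the union of $\mathcal G'$ has diameter at most $4w+20R\le4.2w\le5\operatorname{cost}(\mathcal G')$. Apply Lemma 2.1 with $\theta=\varepsilon$ and the single seed $B(c,9R)$. This gives a cover of $\mathcal G'$ by at most $q_0$ balls. Their total radius is at most
$$9R+w+12\varepsilon M=w+33R\le\frac{1+33\varepsilon}{1-5\varepsilon}\operatorname{cost}(\mathcal G')\le(1+40\varepsilon)\operatorname{cost}(\mathcal G').\qquad\square$$

We now index the objects of round $i$ by $i$, with $\mathcal U_i$ the value of $\mathcal U$ at the start of that round. Since $\mathcal U$ only shrinks, $M_1\ge M_2\ge\cdots$. Let $E_i=B(c_i,9M_i)$. For every $x\in X$ and $\rho>0$,
$$\sum_{j:\ M_j\le\rho,\ E_j\cap B(x,3\rho)\ne\emptyset}M_j\le30\rho/\varepsilon. \tag{5}$$
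Indeed, for these $j$ the families $\mathcal T_j$ are disjoint, cost at least $\varepsilon M_j/2$, and lie in $H_j\subseteq B(x,15\rho)$. So (5) follows from (1).

Next we extend each core to a set that splits no available cluster. We do this after all cores are known, so that the boundary can also avoid most of the later ones.

**Lemma 2.4.** *There is a constant $b$ such that every round $i$ has an $O_\varepsilon(1)$-simple set $\hat S_i\subseteq H_i$ with the following properties.*

1. *It contains every cluster of $\mathcal T_i$ and splits no cluster of $\mathcal U_i$.*
2. *It splits $E_j$ for at most $b$ indices $j>i$.*
3. *The clusters of $\mathcal U_i$ inside it have a cover by $O_\varepsilon(1)$ balls of total radius at most $(1+66\varepsilon)\operatorname{cost}(\mathcal T_i)$.*

**Proof.** We omit the index $i$. Let $\mathcal D$ be the family of untouched clusters that meet $N_\eta(S)$. Since rule (c) does not apply, their total diameter is less than $2\kappa$. Let $\mathcal E$ be the list of balls $E_j$, $j>i$, that meet $H$. By (5), their total diameter is at most $540M/\varepsilon$.

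Each radius below is chosen from a set of measure at least $\varepsilon\eta$. By Lemma 1.1, we can and do choose it so that the resulting neighborhood splits at most
$$b_0=\frac{2\kappa+540M/\varepsilon}{\varepsilon\eta}=O_\varepsilon(1)$$
members of $\mathcal D$ and $\mathcal E$ together.

First choose $\rho_0\in[2\varepsilon\eta,\eta]$. Let $C_1,\dots,C_p$, with $p\le b_0$, be the members of $\mathcal D$ split by $N_{\rho_0}(S)$. For each $a=1,\dots,p$, make two further choices.

- Pick $x_a\in C_a$, and choose a ball $P_a$ about $x_a$, of radius at most $4\kappa$, that splits no member of $\mathcal D$. The permitted radii have measure at least $2\kappa$. Note that $C_a\subseteq P_a$.
- Choose $\rho_a\in[2\varepsilon\eta,\eta]$ so that $N_{\rho_a}(S)$ splits no member of $\mathcal D$ inside $P_a$. Since rule (b) does not apply, these members have total diameter less than $(1-4\varepsilon)\eta$. So the permitted values have measure at least $2\varepsilon\eta$.

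Let $a(x)$ be the least $a$ with $x\in P_a$, or $0$ if there is none. Define
$$\hat S=\{x: d(x,S)\le\rho_{a(x)}\}.$$
This set is built by unions, intersections and differences from the $2p+1$ chosen sets. The core $S$ is $O_\varepsilon(1)$-simple by Lemma 2.2, and hence so is $\hat S$. Moreover,
$$N_{2\varepsilon\eta}(S)\subseteq\hat S\subseteq N_\eta(S)\subseteq H.$$
A set split by $\hat S$ is split by one of the chosen sets. So $\hat S$ splits at most $(2b_0+1)b_0$ members of $\mathcal E$, which gives property 2.

Since rule (a) does not apply, every touched cluster lies in $S$ or is tiny. In both cases it lies in $\hat S$. On a member of $\mathcal D$ the function $a(\cdot)$ is constant, and the corresponding neighborhood does not split that member. All other clusters of $\mathcal U$ avoid $N_\eta(S)$. This proves property 1.

For property 3, apply Lemma 2.1 with $\theta=\theta_0$, using the cover of $\mathcal G$ as seeds. The resulting balls cover $\mathcal G$ and the absorbed clusters. Any other cluster of $\mathcal U$ inside $\hat S$ has diameter less than $\eta$: either it is tiny, or it belongs to $\mathcal D$ and would otherwise trigger rule (b). It therefore lies in $B(x,2\eta)$ for some $x\in S$, and is covered too. By (3), the total radius is at most
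$$(1+40\varepsilon)R+2q_0\theta_0M+10\theta_0M+w\le(1+64\varepsilon)R+\frac{\operatorname{cost}(\mathcal G')+\varepsilon R}{1-4\varepsilon}.$$
This is at most $(1+66\varepsilon)(R+\operatorname{cost}(\mathcal G'))\le(1+66\varepsilon)\operatorname{cost}(\mathcal T)$. □

**Lemma 2.5.** *Any set $Q$ is split by $\hat S_i$ for at most $b+1$ indices $i$ with $6M_i\ge\operatorname{diam}Q$.*

**Proof.** Let $i$ be the first such index and $j$ any other. The set $Q$ meets $H_j$ and has diameter at most $6M_j$, so $Q\subseteq E_j$. Since $\hat S_i$ splits $Q$, it splits $E_j$. This happens for at most $b$ indices $j$. □

**Theorem 2.1.** *For $0<\varepsilon\le1/100$ there are integers $L,A,q$, depending only on $\varepsilon$, with the following property. Every partition $\mathcal C$ of a finite metric space has an $A$-sparse coarsening into $L$-simple blocks. The clusters in each block have a cover by at most $q$ balls, and the total radius of all these covers is at most $(1+66\varepsilon)\operatorname{cost}(\mathcal C)$.*

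**Proof.** The blocks are the nonempty sets $Y_i=\hat S_i\setminus\bigcup_{j<i}\hat S_j$, together with a singleton for each remaining point.

By induction using property 1, the set $\bigcup_{j<i}\hat S_j$ is a union of clusters and contains every cluster outside $\mathcal U_i$. So $Y_i$ is a union of clusters of $\mathcal U_i$. Each remaining point belongs to a cluster that was never touched, and such a cluster has radius zero. The covers now come from property 3. Their total radius is as claimed because the families $\mathcal T_i$ are disjoint.

Suppose $Y_i\ne\emptyset$. Every earlier $\hat S_j$ that meets $\hat S_i$ then splits it, and $\operatorname{diam}\hat S_i\le6M_i\le6M_j$. By Lemma 2.5, at most $b+1$ sets need to be subtracted from $\hat S_i$. Thus $Y_i$ is $O_\varepsilon(1)$-simple.

Finally, let $\operatorname{diam}Q\le s$. By (5), the blocks $Y_i$ that meet $Q$ and have $M_i\le s$ have total diameter at most $180s/\varepsilon$. Now consider those with $M_i>s$. For each of them except the last, $\hat S_i$ splits $Q$, because a later block meets $Q$. So there are at most $b+2$ of them, and any $A\ge180/\varepsilon+b+2$ works. □

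### 2.2. Covering a growth sequence

**Proof of Lemma 2.1.** Let $g(s)$ be the number of ball steps of radius greater than $s$. Consider the values $s=\theta^3M2^{-j}$ for $0\le j<\lceil2/\theta^3\rceil$. The sum of $s\,g(s)$ over these values is at most $2w\le2M$. We can therefore fix $s$ with
$$\lambda(\theta)M\le s\le\theta^3M,\qquad s\,g(s)\le\theta^3M.$$
Call a ball step, and its ball, *major* if its radius exceeds $s$. Let $w_1$ be the weight of the major steps. Let $Z_0$ be the union of $S^0$ and the major balls.

The *layer* of step $i$ is $S^i\setminus S^{i-1}$. Give each of its points a nearest point of $S^{i-1}$ as *parent*. In a ball or local step, the parent is within twice the weight of the step. In a global step, it is within the length of the step. The layer of a step that is neither major nor global has diameter at most $2s$.

*Building a forest.* Start with $Z=Z_0$. While some $x_0\in S^h$ has $d(x_0,Z)>s/\theta$, do the following.

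1. Follow parents $x_0,x_1,\dots$ up to the first point $x_u$ with $d(x_u,Z)\le2s$.
2. Extend this path by an edge to a nearest point $y\in Z$. If $y$ lies on an earlier path, attach the new path there. Otherwise $y\in Z_0$, and it becomes the root of a new tree.
3. Add the points of the path to $Z$.

Edge lengths are distances in $X$. Say that the path *uses* the layers of $x_0,\dots,x_{u-1}$. These layers are distinct, and each contains a point farther than $2s$ from the previous $Z$. Hence none of them is major, and those that are not global were not used by an earlier path. Every edge has length at most $2s$.

Let a path have length $\ell$ and use layers of total weight $v$. Its global steps contribute at most $s$ and its last edge at most $2s$. Thus $s/\theta<\ell\le2v+3s$, which gives $\ell\le2v/(1-3\theta)$. The whole forest therefore has length at most $2(w-w_1)/(1-3\theta)$. When the process ends, every point of $S^h$ is within $s/\theta$ of $Z$.

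*Long trees.* Consider a tree of length $\ell\ge s/\theta^2$. A vertex nearest to the midpoint of a longest path is within $\ell/2+s$ of all vertices. Center a ball there, of radius
$$\ell/2+s+s/\theta+2s\le(1/2+2\theta)\ell.$$
It contains $B(x,2s)$ for every $x$ within $s/\theta$ of a vertex of the tree. There are at most $3M\theta^2/s\le1/\lambda(\theta)$ such balls. Their total radius is at most
$$\frac{1+4\theta}{1-3\theta}(w-w_1)\le w-w_1+8\theta M.$$

*The remaining points.* Every other tree lies within $s/\theta^2$ of its root. Take the seeds and the major balls, and increase each radius by $2s/\theta^2$. This amount is at least $s/\theta^2+s/\theta+2s$ and at most $2\theta M$. For every remaining $x\in S^h$, one of the enlarged balls contains $B(x,2s)$. There are $g(s)\le1/\lambda(\theta)$ major balls, and after enlargement their total radius is at most $w_1+2\theta M$.

Each major ball lies in its own enlargement. The ball of any other ball step lies in $B(x,2s)$ for some $x\in S^h$. Adding the counts and the radii proves the lemma. □

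## 3. Hierarchies for sparse partitions

A *hierarchy* is a family of nonempty sets that contains $X$, in which every member with at least two points is the disjoint union of two other members. We generate a family that contains a hierarchy whose members split few blocks of an unknown $A$-sparse partition $\mathcal Y$.

Exponentially distributed radii are a standard tool [5]. Pivots chosen by density, a potential based on local density, and protection near earlier cuts are all used by Feng et al. [11] for optimal ball covers. We need a statement about arbitrary sparse partitions, so we give a full proof.

Assume that all nonzero distances lie in $[1,\Delta]$. Let $A'=16A+1$, $K=32A'+5$, and $t_j=2^{2^j}$ for $j\ge0$. A *cell* is a pair $(Q,s)$ with $\operatorname{diam}Q\le s$. The first call is on the cell $(X,\Delta)$.

**Procedure DECOMPOSE$(Q,s)$**

1. Output $Q$, and return if $|Q|=1$. Set $r=s/16$. The only starting remainder for stage 0 is $Q$.
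2. In stage $j=0,1,\dots$, let $t=t_j$ and $\beta=2\ln(2t)/r$. Run $t^K$ independent *trials* from each starting remainder $V$. A trial repeats the following while some $p\in V$ has $|B(p,r)\cap V|>|Q|/t$.
   - (a) Take the first such $p$. Draw $\rho$ as $r$ plus an exponential variable of rate $\beta$. If $\rho>2r$, redraw it uniformly from $[7r/4,2r]$.
   - (b) Remove the *piece* $Q'=B(p,\rho)\cap V$ from $V$, and output the new $V$.
   - (c) Make $2t$ independent calls to DECOMPOSE$(Q',s/4)$.
3. The nonempty remainders at the ends of the trials are the starting remainders of the next stage. Stop when there are none.

A trial has fewer than $t$ draws, since each draw removes more than $|Q|/t$ points. Each piece has diameter at most $4r=s/4$.

### 3.1. Analysis

**Lemma 3.1.** *For fixed $A$, the procedure runs in time polynomial in $n$ and $\Delta$.*

**Proof.** A stage with $t_j>|Q|$ leaves no remainder. So $t_j\le n^2$ in every stage that is run, and each call does polynomial work outside its recursive calls.

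Let $\nu(Q,s)$ be the largest size of a subset of $Q$ of diameter at most $s/4$. Define
$$\Phi(Q,s)=4s\,|Q|\,\nu(Q,s).$$
Every cell reached has $s\ge1/4$, so $\Phi\ge1$.

A piece $Q'$ of stage $j$ satisfies $|Q'|\le\nu(Q,s)$. It also satisfies $\nu(Q',s/4)\le2|Q|/\sqrt{t_j}$. This is trivial for $j=0$, and for $j\ge1$ it follows from the stopping condition of stage $j-1$. Hence
$$\Phi(Q',s/4)\le\Phi(Q,s)/(2\sqrt{t_j}).$$

Stage $j$ has at most $\prod_{i\le j}t_i^K\le t_j^{2K}$ trials, so it makes at most $t_j^{2K+3}$ calls. With $a=4K+8$ we have $\sum_jt_j^{2K+3}(2\sqrt{t_j})^{-a}\le1/2$. By induction, a cell gives rise to at most $2\Phi^a$ calls in all. At the root, $\Phi\le4\Delta n^2$. □

Let $T_0=64A'^2$. Choose an integer $h\ge1$ with $hT_04^{-h}\le1/1536$, and set $T=hT_0$ and $\delta=4^{-h}$.

Consider a cell $(Q,s)$. For each block $Y$ of diameter at most $s$ that is split by $Q$, fix a point $x_Y\in Y\cap Q$. Call $B(x_Y,3\delta s)\cap Q$ a *guard*. The *objects* of the cell are its guards and the blocks contained in $Q$. An object is *alive* while it is contained in the remainder. A draw is *good* in either of two cases:

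1. its piece splits no alive object;
2. its piece splits no alive guard, splits at most $16A'$ alive objects, and meets alive objects of total diameter at least $r/4$.

If there are at most $T$ guards, their total diameter is at most $6T\delta s\le r/16$. By sparsity, all objects together then have total diameter at most $A'r$.

**Lemma 3.2.** *In a cell with at most $T$ guards, a trial with parameter $t$ makes only good draws with probability at least $t^{4-K}$, whatever its starting remainder.*

**Proof.** Fix the state before a draw with pivot $p$. Let $m(\rho)$ be the total diameter of the alive objects that meet $B(p,\rho)$. We claim that
$$\mathbf E\big[\mathbf 1_{\rm good}\,e^{8\beta m(\rho)}\big]\ge1-\frac1{2t}. \tag{6}$$
Let $I\subseteq[r,2r]$ be the set of radii that split no alive object. By Lemma 1.1, $|[r,\rho]\setminus I|\le m(\rho)$ for $\rho\in[r,2r]$.

*Case 1: $|I|\ge r/2$.* The left side of (6) is at least
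$$\int_I\beta e^{-\beta(\rho-r)+\beta m(\rho)}\,d\rho\ge\int_I\beta e^{-\beta|I\cap[r,\rho]|}\,d\rho=1-e^{-\beta|I|}\ge1-\frac1{2t}.$$

*Case 2: $|I|<r/2$.* Then $m(\rho)\ge r/4$ for all $\rho\ge7r/4$. A redraw occurs with probability $e^{-\beta r}$. By Lemma 1.1, it splits an alive guard with probability at most $1/4$. By Markov's inequality, it splits more than $16A'$ alive objects with probability at most $1/4$. So the left side of (6) is at least $\frac12e^{-\beta r}e^{2\beta r}\ge1$.

Objects met by a piece cease to be alive. Suppose the alive objects have total diameter $m$ and at most $u$ draws remain. By (6) and induction on $u$, all remaining draws are good with probability at least $(1-\frac1{2t})^ue^{-8\beta m}$. For $u=t$ and $m\le A'r$, this is at least $\frac12(2t)^{-16A'}\ge t^{4-K}$. □

Call the root cell *sound*. If a sound cell is completely divided into pieces by good draws, call the cells of those pieces sound as well.

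**Lemma 3.3.** *A sound cell $(Q,s)$ has at most $T$ guards. If it is completely divided by good draws, then at most $T_0$ blocks contained in $Q$ fail to lie in a single piece, and every guard lies in a single piece.*

**Proof.** The second statement follows from the first. Indeed, the objects have total diameter at most $A'r$, so at most $4A'$ draws are of the second kind. Each of them splits at most $16A'$ alive objects, none of which is a guard.

We prove the first statement by induction on depth. Let $(Q_0,s_0),\dots,(Q_g,s_g)=(Q,s)$ be the chain of sound cells from the root. Consider the blocks of diameter at most $s$ that are split by $Q$. The *birth* of such a block is the last index $i$ for which $Q_i$ contains it. By induction, at most $T_0$ blocks have any given birth.

Suppose two of these blocks, $Y$ and $Y'$, have births $i<i'\le g-h$. Then $Y$ has a guard in cell $i'$. Both blocks meet $Q$, so every point of $Y'$ is within $3s\le3\delta s_{i'}$ of $x_Y$. Thus $Y'$ lies in that guard, and hence in a single piece of cell $i'$. That piece is $Q_{i'+1}$, which contradicts the definition of $i'$.

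So at most one birth is $g-h$ or less, and at most $h-1$ other births are possible. This leaves at most $hT_0=T$ blocks. □

**Theorem 3.1.** *For every $A$ there are a constant $W$ and a randomized algorithm with the following property. Given a metric with nonzero distances in $[1,\Delta]$, it outputs a family $\mathcal F$ in time polynomial in $n$ and $\Delta$. For each $A$-sparse partition, with probability at least $1/2$, the family contains a hierarchy in which every member splits at most $W$ blocks.*

**Proof.** Let $\mathcal F$ be the output of DECOMPOSE. Say that a call *succeeds* if its set is a singleton, or if some sequence of trials, one per stage, divides the set completely by good draws and every resulting piece has a successful call.

We show by induction on $s$ that a call on a sound cell succeeds with probability at least $3/4$. In each stage, follow the first trial from the current remainder that makes only good draws. By Lemmas 3.2 and 3.3, the failure probability is at most
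$$\sum_{j\ge0}\big(e^{-t_j^4}+t_j4^{-2t_j}\big)<\frac14.$$

The pieces and nonempty remainders that witness success at the root, together with $X$, form a hierarchy. A sound cell splits at most $T$ blocks of diameter at most $s$. By sparsity it meets at most $A$ larger ones. A remainder splits at most $T_0$ further blocks. So $W=T+A+T_0$ suffices.

Each draw has at most $n$ distinct outcomes, and there are polynomially many draws. Sampling the outcomes to inverse polynomial accuracy changes the success probability by less than $1/4$. □

## 4. Approximation using at most k clusters

We now combine the two theorems. The algorithm builds a family $\mathcal S$ of sets without consulting the constraint. It solves each set with a constant number of balls, and joins these solutions by dynamic programming.

Fix $0<\varepsilon\le1/100$, and take $L,A,q$ and $W$ from Theorems 2.1 and 3.1. A *solution on $Y$* is a family of disjoint admissible subsets of $Y$. The other points of $Y$ are its outliers. Step 3 has two variants.

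**Algorithm CONSTRAINED-CLUSTER**

1. Put in $\mathcal S$ the empty set, the singletons, and all prefixes of some ordering of $X$.
2. For each nonzero distance $R$, let $u=\varepsilon R/n$ and $\Delta=\lceil3n^2/\varepsilon\rceil$, and form the metric $d'=\min(\lceil d/u\rceil,\Delta)$. Compute $\mathcal F$ for $d'$ by Theorem 3.1. Add to $\mathcal S$ all $L$-simple sets of $d'$. Also add every set obtained from a member of $\mathcal F$ by subtracting at most $2W$ of them.
3. For each $Y\in\mathcal S$ and each list of at most $q$ balls of the form $B(x,d(x,y))$, do one of the following.
   - *Merging variant.* If the balls cover $Y$, take the union of each connected component of their intersection graph and intersect it with $Y$. If all the resulting nonempty sets are admissible, record them as a solution on $Y$.
   - *Assignment variant.* Solve the assignment problem for each outlier budget from $0$ to $n$, and record the solutions found.
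4. Process the sets $Y\in\mathcal S$ by increasing size. For each number of clusters and each number of outliers, keep a cheapest solution on $Y$. The candidates are the recorded solutions, and the unions of solutions kept for $Y_1$ and $Y_2$, over all partitions of $Y$ into nonempty $Y_1,Y_2\in\mathcal S$.
5. Return the cheapest solution kept for $X$ that respects the budgets.

For fixed $\varepsilon$, this takes polynomial time and polynomially many membership tests or assignment calls. Every solution it keeps consists of disjoint admissible sets.

### 4.1. Analysis

**Lemma 4.1.** *Fix a partition $\mathcal C$ of $X$. With probability at least $1/2$, it has a coarsening into blocks from $\mathcal S$ such that:*

1. *the clusters in each block have a cover by at most $q$ balls, and all these covers have total radius at most $(1+68\varepsilon)\operatorname{cost}(\mathcal C)$;*
2. *$X$ can be built from the blocks by repeatedly uniting two disjoint sets, without leaving $\mathcal S$.*

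**Proof.** If $\operatorname{cost}(\mathcal C)=0$, use the singletons and prefixes. Otherwise consider the iteration of step 2 in which $R$ is the largest radius in $\mathcal C$. The cost of $\mathcal C$ in $d'$ is at most
$$\operatorname{cost}(\mathcal C)/u+n\le(1+\varepsilon)\operatorname{cost}(\mathcal C)/u.$$
Apply Theorem 2.1 in $d'$. The covers have total $d'$-radius at most $(1+68\varepsilon)\operatorname{cost}(\mathcal C)/u\le2n^2/\varepsilon<\Delta$. A $d'$-ball of radius $\rho<\Delta$ lies in the $d$-ball of radius $u\rho$ with the same center. This gives property 1.

With probability at least $1/2$, the family $\mathcal F$ contains a hierarchy as in Theorem 3.1 for these blocks. For a member $Q$, let $Q^\circ$ be the union of the blocks contained in $Q$. We build $Q^\circ$ by induction on $|Q|$.

If $|Q|=1$, then $Q^\circ$ is empty or a block. Otherwise $Q$ is the disjoint union of members $Q_1$ and $Q_2$. The set $Q_1^\circ\cup Q_2^\circ$ equals $Q$ minus the at most $2W$ blocks split by $Q_1$ or $Q_2$. Add back, one at a time, those of these blocks that lie in $Q$. Every intermediate set belongs to $\mathcal S$, and the last is $Q^\circ$. Since $X^\circ=X$, property 2 follows. □

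Merging intersecting balls to restore feasibility is a known device; see [13], whose two bounds also differ by a factor of $4/3$. We include a proof of the estimate we need.

**Lemma 4.2.** *Suppose some balls of total radius $m$ have a connected intersection graph. Then their union has diameter at most $2m$ and radius at most $4m/3$.*

**Proof.** We build a weighted tree. It has a node for each ball, labeled by its center. For each edge of a spanning tree of the intersection graph, add a node labeled by a common point of the two balls, and join it to both ball nodes. Also attach two unlabeled leaves to each ball node. Every edge at a ball node has length equal to that ball's radius.

The tree has diameter $D\le2m$, and any two points of the union are within $D$ of each other. The distance from a label to any point of the union is at most the largest tree distance from its node.

Let $o$ be the midpoint of a longest path, so that all nodes are within $D/2$ of $o$. If $o$ coincides with a labeled node, we are done. Otherwise $o$ lies on an edge of some length $r$, at distance $x>0$ from its ball node. An unlabeled leaf of that node off this edge shows that $D/2\ge r+x$. The longest path extends $D/2>r-x$ on both sides of $o$, so the other end of the edge is not a leaf. Thus both ends are labeled. One of them is within
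$$\min(x,r-x)\le(r+x)/3\le D/6$$
of $o$. Its label is within $2D/3\le4m/3$ of every point of the union. □

**Theorem 4.1.** *Fix $\varepsilon>0$, and let a mergeable constraint be given as in Definition 1.1. There are randomized polynomial-time algorithms that use at most $k$ clusters and, with probability at least $1-2^{-n}$, achieve:*

1. *a factor $4/3+\varepsilon$ for constrained sum-radii without outliers;*
2. *a factor $2+\varepsilon$ for constrained sum-diameters without outliers;*
3. *a factor $1+\varepsilon$ for constrained sum-radii with any number of outliers, provided the assignment problem can be solved in polynomial time for each fixed number of balls.*

**Proof.** Let $\mathcal C$ be an optimal solution, with any outliers added as singletons. For either objective, $\operatorname{cost}(\mathcal C)$ is at most the optimum. Suppose the event of Lemma 4.1 holds. Consider a block $Y$ whose cover has total radius $m_Y$. Each radius can be lowered to a distance from its center without changing the ball. So step 3 examines this cover and all its sublists.

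In the merging variant, each optimal cluster in $Y$ lies in one component. The resulting sets are unions of optimal clusters. They are therefore admissible, and no more numerous than the optimal clusters in $Y$. By Lemma 4.2, their radii sum to at most $4m_Y/3$ and their diameters to at most $2m_Y$.

In the assignment variant, give each optimal cluster in $Y$ to a ball that contains it. Leave the outliers out, and discard unused balls. By mergeability this is a feasible assignment. Step 3 therefore records a solution of cost at most $m_Y$, with no more clusters and no more outliers than the optimum has in $Y$.

By property 2 of Lemma 4.1, step 4 finds a solution at least as cheap as the union of these block solutions, and within the budgets. We have $\sum_Ym_Y\le(1+68\varepsilon)\operatorname{cost}(\mathcal C)$. Rescale $\varepsilon$ and take the best of $n$ independent runs. □

**Corollary 4.1.** *Let $X$ be partitioned into any number of groups $X_1,\dots,X_g$. Sum-radii with outliers has a randomized polynomial-time approximation scheme under either of the following constraints on each cluster $C$, with or without a uniform lower bound on $|C|$:*

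1. *$a_i|C|\le|C\cap X_i|\le b_i|C|$ for all $i$, where the $a_i$ and $b_i$ are given;*
2. *$|C\cap X_i|\le t\,|C\cap X_{i'}|$ for all $i,i'$, where $t\ge1$ is given.*

**Proof.** These constraints are mergeable. To solve the assignment problem for $j$ balls, enumerate the $j$ cluster sizes, subject to the lower bound and the outlier budget. For the second constraint, also enumerate the smallest group count $\mu$ of each cluster, and require its group counts to lie in $[\mu,\lfloor t\mu\rfloor]$. There are $n^{O(j)}$ choices.

Each choice prescribes an integer interval for every pair (ball, group) and an exact total for every ball. Route at most one unit from each point, through a pair consisting of a ball that contains it and its own group, to that ball. This is an integral flow problem with lower and upper capacities, which is solvable in polynomial time. □

## 5. A matching lower bound

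The factor $4/3$ cannot be lowered even for two clusters and a simple constraint. Give the points integer charges, written in binary, and call a nonempty set admissible if its total charge is zero. This constraint is mergeable.

**Theorem 5.1.** *Under the zero-charge constraint with $k=2$, it is NP-hard to distinguish instances whose optimal sum of radii is at most 3 from those where it is at least 4.*

**Proof.** Take a Subset Sum instance with positive integers $v_1,\dots,v_m$, total $V$, and target $0<\tau<V$. Let $U=V+1$. Create the following points.

| Point | $a'$ | $a$ | $y_i$ $(1\le i\le m)$ | $b$ | $b'$ |
|---|---|---|---|---|---|
| Position | 0 | 2 | 4 | 5 | 6 |
| Charge | $2U$ | $-2U-\tau$ | $v_i$ | $-U-(V-\tau)$ | $U$ |

Distinct points $y_i$ are at distance 1, and all other distances are differences of positions. This is a metric, and the whole set is admissible.

Apart from the displayed multiples of $U$, the charges in any set sum to at most $V$ in absolute value. In an admissible set the multiples must therefore cancel. So the set contains both or neither of $a,a'$, and both or neither of $b,b'$.

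Suppose some subset sums to $\tau$. Put its points with $a,a'$ and the other $y_i$ with $b,b'$. The centers $a$ and $b$ give cost at most $2+1=3$.

Suppose no subset sums to $\tau$. Then the cluster containing $a$ also contains $b$, and hence both $a'$ and $b'$. Every point is at distance at least 4 from one of these two, so the cost is at least 4. □

We have not optimized the running time. The exponent of $n$ produced by our proof is doubly exponential in a power of $1/\varepsilon$. It remains open whether the guarantees of Theorem 4.1 can be achieved deterministically, and whether the factor $4/3+\varepsilon$ can be achieved with an exponent close to the $O(\log(1/\varepsilon))$ known without constraints.
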